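# On the Expressivity of Recurrent Neural Cascades with Blank Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Recurrent Neural Cascade (RNC) is a recurrent network whose only cycles are self-loops. Knorozova and Ronca showed that tanh cascades with positive recurrent weights (RNC₊) recognise only star-free languages when some letter has no effect on the output. We determine what cascades can do when such a letter, a *blank*, instead gives them time to compute. This is the offline model, in which general recurrent networks are Turing complete. For rational weights and every non-constant rational piecewise-linear activation, we prove a dichotomy. If the activation is monotone, as ReLU is, cascades accept exactly the *elementary* languages, and their halting problem is decidable and TOWER-complete. If it is not monotone, they accept exactly the *recursively enumerable* languages. The elementary lower bound extends to smooth activations. In particular, RNC₊ with outputs in $\{0,1\}$ accept every elementary language with rational weights, and every language with a single irrational weight.

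## 1 Introduction

In a recurrent neural cascade the neurons are ordered, and each one reads only the input, its own state, and the states of earlier neurons. The architecture goes back to Fahlman (1990). Stacks of diagonal linear recurrences have the same pattern of dependencies. The basic question about it is how much computational power is lost by removing feedback between neurons.

**Expressivity.** The known results suggest that most of the power is lost. The regular languages recognised by RNC₊ are the star-free ones (Knorozova and Ronca 2024a). If a language has an identity element, then RNC₊ recognise it only if it is star-free (Knorozova and Ronca 2024b). The latter paper asks what happens without an identity element, with negative weights, and with other activations.

The power of general recurrent networks was established in the *offline* model, where the network reads its input and then runs on blanks until it answers. With rational weights, these networks are Turing complete (Siegelmann and Sontag 1995). Cascades look poorly suited to this model. The state of an RNC₊ converges when a letter is repeated, and this convergence is the source of the star-free bounds.

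**Our contribution.** We show that a great deal can be computed on the way to the limit, and for piecewise-linear activations we determine exactly how much.

| Activation | Weights | Languages accepted offline |
|---|---|---|
| monotone piecewise-linear, e.g. ReLU, saturated-linear, identity | rational, any signs | exactly the elementary ones |
| non-monotone piecewise-linear, e.g. absolute value | rational | exactly the recursively enumerable ones |
| tanh, logistic, GeLU | rational, with positive recurrent weights | at least the elementary ones |
| any of the above | one irrational weight | all languages |

The first row includes the activation of Siegelmann and Sontag. Removing feedback therefore lowers their model from Turing machines to elementary time, that is, time bounded by a tower of exponentials of fixed height. The model imposes no time bound. The bound is a consequence of the architecture. The second row shows that the loss disappears as soon as the self-loops are not monotone.

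**Example 1 (Arithmetic).** The primes in binary, and the true sentences of Presburger arithmetic, are elementary languages. Each is accepted by a fixed RNC₊ with rational weights.

**Example 2 (Logic).** Satisfiability of linear temporal logic is elementary, so a rational ReLU cascade accepts it. Non-emptiness of star-free expressions is decidable but not elementary (Stockmeyer 1974). No rational ReLU cascade accepts it, however long it runs. A cascade with the absolute value as its activation does.

Three ideas drive the proofs.

1. On blank input, a monotone cascade moves between its affine regions a bounded number of times, and each stay costs at most one more exponential.
2. A bounded number of such stays suffices to evaluate any arithmetic term, even under the distortion caused by a smooth activation.
3. A non-monotone neuron can generate an aperiodic digit sequence from a rational initial state. Such sequences can steer an unbounded search.

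For smooth activations with rational weights we prove only the lower bound.

## 2 Preliminaries

We write $[E]\in\{0,1\}$ for the truth value of $E$, and $x\ominus y=\max(x-y,0)$. The expression $(1\pm\delta)a$ stands for a number $(1+e)a$ with $|e|\le\delta$. Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$.

### 2.1 Activations

A *ReLU network* is a feedforward network with ReLU hidden units and an affine output. The functions they compute are closed under linear combination, composition, $\min$ and $\max$. An example is
$$\theta(z)=\min\big(1,\max(0,\,2z+\tfrac12)\big),$$
which is $1$ for $z\ge\frac14$ and $0$ for $z\le-\frac14$.

An activation $\alpha:\mathbb R\to\mathbb R$ is *monotone* if it is non-decreasing or non-increasing. It is *rational piecewise-linear* if it is continuous and consists of finitely many affine pieces with rational coefficients. It is *admissible* if there is a rational $p$ such that $\alpha(p)$ and $\alpha'(p)$ are rational, $\alpha'(p)\ne0$, and
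$$\alpha(p+z)=\alpha(p)+\alpha'(p)z+O(z^2)\qquad(z\to0).$$
Every non-constant rational piecewise-linear activation is admissible. So are tanh, the logistic function and GeLU, with $p=0$ and $\alpha'(p)>0$.

### 2.2 Recurrent Neural Cascades

An *$\alpha$-cascade* has an initial state $\mathbf x_0\in\mathbb R^n$. On inputs $u_1,u_2,\dots$ its states and outputs are
$$x_{i,t}=\alpha\big(w_i\,x_{i,t-1}+\beta_i(u_t,x_{1,t-1},\dots,x_{i-1,t-1})\big),\qquad y_t=h(\mathbf x_t).$$
This is the model of Knorozova and Ronca, who allow feedforward networks as input functions $\beta_i$ and output function $h$. We take these to be ReLU networks, and we encode letters as one-hot vectors. Arithmetic is exact.

A cascade is *rational* if its weights, biases and initial state are rational. It is *positive* if every recurrent weight $w_i$ is positive. An RNC₊ is a positive tanh-cascade.

### 2.3 Classes of Languages and Functions

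We fix the binary alphabet $\Sigma=\{1,2\}$. The *code* $\langle\sigma\rangle=\sum_j\sigma_j2^{j-1}$ is a bijection from $\Sigma^*$ to $\mathbb N$.

A language is *elementary* if it is decidable in time $\exp_k(|\sigma|)$ for some $k$. Equivalently, its indicator function on codes is Kalmár elementary (Ritchie 1963). The class TOWER consists of the problems decidable in time $\exp_{f(|\sigma|)}(1)$ for some elementary $f$. Hardness for TOWER is with respect to elementary many-one reductions (Schmitz 2016).

A *term* is built from variables and the constant $1$ by the operations
$$x+y,\qquad x\ominus y,\qquad \lfloor x/\max(y,1)\rfloor,\qquad 2^x.$$
We use two classical theorems.

**Fact 1** (Mazzanti 2002; Marchenkov 2007). *Every Kalmár elementary function is given by a term.*

The convention for division by zero does not matter. Case distinctions are available, because the product of $x$ with a bit $z$ is $\lfloor 2x/(2\ominus z)\rfloor\ominus x$.

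**Fact 2** (Davis, Putnam, Robinson and Matiyasevich; see Matiyasevich 1993). *For every recursively enumerable $W\subseteq\mathbb N$ there is an integer polynomial $P$ such that $y_1\in W$ iff $P(y_1,\dots,y_m)=0$ for some $y_2,\dots,y_m\in\mathbb N$.*

## 3 Expressivity of RNCs with Blank Inputs

### 3.1 Setting

Let $\square\notin\Sigma$ be the blank letter.

**Definition 1.** A cascade *accepts* $\sigma\in\Sigma^*$ if, on input $\sigma\square\square\cdots$, it has $y_t>0$ at some time $t\ge|\sigma|$. The *halting problem* asks whether a given rational cascade accepts a given string.

**Definition 2.** A cascade is *Boolean* if, on every input sequence, its outputs lie in $\{0,1\}$ and never return from $1$ to $0$.

Our upper bound holds under Definition 1, however small the positive output is. The matching lower bound uses Boolean cascades.

We keep the word *recognises* for the online model. A cascade with outputs in $\{0,1\}$ recognises the set of strings after which its output is $1$.

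### 3.2 Existing Expressivity Results

A letter is an *identity element* of a language if inserting it anywhere in a string preserves membership and non-membership. We quote two results for comparison. Our proofs do not use them.

**Theorem 1** (Knorozova and Ronca 2024b). *A language with an identity element that is recognised by an RNC₊ is star-free.*

**Theorem 2** (Siegelmann and Sontag 1995). *Recurrent networks with unrestricted connections, rational weights and saturated-linear activation can simulate every Turing machine.*

### 3.3 Our Core Results

The following lemmas are proved in Sections 4, 5 and 6.

**Lemma 1.** *Let $\alpha$ be monotone and rational piecewise-linear. For every rational $\alpha$-cascade there is a number $k$ such that every accepted string $\sigma$ is accepted by time $\exp_k(|\sigma|)$. The number $k$ is bounded by an elementary function of the description length of the cascade.*

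**Lemma 2.** *Let $\alpha$ be admissible.*

1. *From a term $F$ in one variable, one can compute in elementary time a rational $\alpha$-cascade accepting $\{\sigma: F(\langle\sigma\rangle)>0\}$.*
2. *Every language over $\Sigma$ is accepted by an $\alpha$-cascade with at most one irrational parameter.*

*These cascades are positive if $\alpha'(p)>0$, and Boolean if $\alpha$ is monotone.*

**Lemma 3.** *Let $\alpha$ be rational piecewise-linear and not monotone. Every recursively enumerable language is accepted by a positive rational $\alpha$-cascade.*

### 3.4 Our Expressivity Results

**Theorem 3.** *Let $\alpha$ be a non-constant rational piecewise-linear activation.*

1. *If $\alpha$ is monotone, rational $\alpha$-cascades accept exactly the elementary languages.*
2. *Otherwise, they accept exactly the recursively enumerable languages.*

*Proof.* The first $t$ steps of a rational cascade can be simulated exactly in time polynomial in $t$ and its description length. So its language is recursively enumerable. In the monotone case it is elementary, by Lemma 1. The converse inclusions follow from Lemma 2 with Fact 1, and from Lemma 3. ∎

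Elementary languages are closed under complement. So in the monotone case, two Boolean cascades side by side form a network that always halts with an explicit yes or no. For non-decreasing activations, negative recurrent weights add no offline power.

**Theorem 4.** *For every non-constant monotone rational piecewise-linear $\alpha$, the halting problem for $\alpha$-cascades is TOWER-complete.*

*Proof.* Membership follows by simulating the cascade up to the bound of Lemma 1.

For hardness, take a Turing machine running in time $\exp_{f(|\sigma|)}(1)$, with $f$ elementary. By Fact 1, some term $U(N,T)$ indicates whether the machine accepts the string with code $N$ within $T$ steps. Given $\sigma$, write out the term $U(N,\exp_{f(|\sigma|)}(1))$ and apply Lemma 2. This takes elementary time, and the resulting cascade accepts $\sigma$ iff the machine does. ∎

**Theorem 5.** *Every elementary language is accepted by a Boolean rational RNC₊. Every language over $\Sigma$ is accepted by a Boolean RNC₊.*

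*Proof.* Apply Lemma 2 to tanh, using Fact 1 for the first claim. ∎

This bears on the online expressivity of RNC₊ without an identity element.

**Corollary 1.** *For every $L\subseteq\Sigma^*$, some language $L'$ recognised by an RNC₊ satisfies*
$$L=\{\sigma\in\Sigma^*:\ \sigma\square^k\in L'\text{ for some }k\}.$$
*If $L$ is elementary, the RNC₊ can be taken rational.*

If $\square$ were an identity element of $L'$, then $L$ would be star-free by Theorem 1. Without that assumption, $L$ is arbitrary.

## 4 Proof of Lemma 1

### 4.1 Context

Let $F:\mathbb R^n\to\mathbb R^n$ be the state update on a blank, and let $G=F\circ F$. The coordinate $G_i$ depends only on $x_1,\dots,x_i$. As a function of $x_i$, it is a composition of two maps of the form $x\mapsto\alpha(w_ix+v)$. These are monotone in the same direction, so *$G_i$ is non-decreasing in $x_i$*.

The cascade accepts $\sigma$ iff the $G$-orbit of $\mathbf x_{|\sigma|}$ meets
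$$S=\{\mathbf x: h(\mathbf x)>0\text{ or }h(F(\mathbf x))>0\}.$$

A finite set $\Phi$ of affine forms divides $\mathbb R^n$ into *cells*, according to the sign in $\{-,0,+\}$ of each form. We choose $\Phi$ as follows. In the networks computing $G$, $h$ and $h\circ F$, select one affine piece for every unit. Each pre-activation and each output then becomes a rational affine form. For every such selection, put into $\Phi$ the outputs and the differences between pre-activations and breakpoints. Then:

- on each cell, $G$ agrees with a rational affine map whose matrix is lower triangular;
- $S$ is a union of cells.

The set $\Phi$ is computable in exponential time. Let $m=|\Phi|$.

### 4.2 Sign changes

Let $b_0=0$ and $b_i=2+2(m+3^m)\,b_{i-1}$.

**Proposition 1.** *Along any $G$-orbit, the sign of an affine form $\varphi$ in $x_1,\dots,x_i$ changes at most $b_i$ times.*

*Proof.* We use induction on $i$. The case $i=0$ is clear. For $i\ge1$, we may assume that the coefficient of $x_i$ in $\varphi$ is positive.

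Let $\pi$ be the affine map that keeps $x_1,\dots,x_{i-1}$, replaces $x_i$ by the value at which $\varphi$ vanishes, and sets the other coordinates to $0$. Put $\psi=\varphi\circ G\circ\pi$. The function $\varphi\circ G$ depends only on $x_1,\dots,x_i$ and is non-decreasing in $x_i$. Hence
$$\varphi(\mathbf x)\ge0\ \Rightarrow\ \varphi(G\mathbf x)\ge\psi(\mathbf x),\qquad\quad \varphi(\mathbf x)\le0\ \Rightarrow\ \varphi(G\mathbf x)\le\psi(\mathbf x).$$

Consider an interval of times on which $\psi$ has constant sign, and the steps starting at those times.

- If $\psi>0$, the sign of $\varphi$ cannot decrease.
- If $\psi<0$, it cannot increase.
- If $\psi=0$, it can change only to $0$, and then it stays $0$.

In each case these steps change the sign of $\varphi$ at most twice.

The sign of $\psi$ is determined by the signs of the $m$ forms $\varphi'\circ\pi$ with $\varphi'\in\Phi$, and of the at most $3^m$ forms $\varphi\circ A\circ\pi$ with $A$ the affine map of a cell. All of them depend only on $x_1,\dots,x_{i-1}$. By induction, there are at most $1+(m+3^m)b_{i-1}$ maximal intervals on which $\psi$ has constant sign. The bound follows. ∎

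A *phase* of an orbit is a maximal interval of time spent in one cell. By Proposition 1, every orbit has at most $mb_n+1$ phases, wherever it starts.

### 4.3 Length of a phase

For $\mathbf x\in\mathbb Q^n$ with least common denominator $d$, let $\hat{\mathbf x}=(d,dx_1,\dots,dx_n)$. The *height* of $\mathbf x$ is $H(\mathbf x)=\|\hat{\mathbf x}\|_\infty$. A fixed rational affine map increases height by at most a constant factor.

**Proposition 2.** *Let $A$ be a rational affine map with lower triangular matrix, and let $\varphi$ be a rational affine form. There is an integer $c$, elementary in their description length, such that for every $\mathbf x\in\mathbb Q^n$ the sign of $\varphi(A^t\mathbf x)$ for $t\ge cH(\mathbf x)$ depends only on the parity of $t$.*

*Proof.* In homogeneous coordinates, $A$ is a rational triangular matrix of order $n+1$. Its square has non-negative rational eigenvalues, and hence a Jordan form over $\mathbb Q$. Fix $\rho\in\{0,1\}$. For $k>n$ we have
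$$d\cdot\varphi(A^{2k+\rho}\mathbf x)=\sum_{\lambda}\sum_{j\le n}\gamma_{\lambda,j}(\hat{\mathbf x})\,k^j\lambda^k.$$
Here $\lambda$ ranges over the positive eigenvalues of the square, and the $\gamma_{\lambda,j}$ are rational linear forms independent of $\mathbf x$. Since $\hat{\mathbf x}$ is an integer vector, every non-zero coefficient has absolute value between $1/c_1$ and $c_1H(\mathbf x)$, for a constant $c_1$.

If all coefficients vanish, the sign is $0$. Otherwise, take the lexicographically largest pair $(\lambda,j)$ with a non-zero coefficient. Every smaller monomial is at most $(c_2/k)\,k^j\lambda^k$, for a constant $c_2$. This is immediate for the same base $\lambda$. For $\lambda'<\lambda$ it follows from
$$k^{n+1}(\lambda'/\lambda)^k\le(n+1)!\,/\ln^{n+1}(\lambda/\lambda').$$
So the leading coefficient determines the sign once $k>(n+1)^2c_1^2c_2H(\mathbf x)$. The constants come from rational linear algebra and the displayed bound, so they are elementary in the description length. ∎

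### 4.4 Bound on the running time

Suppose a phase starts at $\mathbf x$, in a cell with affine map $A$. The orbit follows $A^t\mathbf x$ up to and including its first point outside the cell. Choose $c$ so that Proposition 2 holds for all cells and all $\varphi\in\Phi$. If the orbit stays in the cell for $cH(\mathbf x)+1$ steps, it stays there forever.

A finite phase starting at height $H$ therefore has length at most $cH+1$. After enlarging $c$, the next phase starts at height at most $2^{cH}$, and the first phase starts at height at most $c^{|\sigma|+1}$.

If the orbit meets $S$, it first does so at the start of a phase. At most $mb_n$ phases precede that one. Since $2^{cH}\le\exp_2(H)$ for $H\ge\max(c,4)$, acceptance occurs by time $\exp_k(|\sigma|)$ with $k=O(c+mb_n)$. Both $c$ and $mb_n$ are elementary in the description length of the cascade. This proves Lemma 1. ∎

## 5 Proof of Lemma 2

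We program in an intermediate linear model that allows for small errors. Section 5.2 shows that every admissible activation simulates this model. The remaining subsections carry out arithmetic in it.

### 5.1 Context

Fix $\eta=2^{-10}$.

**Definition 3.** A *linear cascade* over a finite alphabet has positive rational weights $\mu_i$ and a ReLU network $\beta_{i,a}(x_1,\dots,x_{i-1})$ for each neuron $i$ and letter $a$. A *run* on $a_1a_2\cdots$ is any sequence with $\mathbf x_0=\mathbf 0$ and
$$x_{i,t}=(1+e_{i,t})\big(\mu_ix_{i,t-1}+\beta_{i,a_t}(\mathbf x_{t-1})\big),\qquad |e_{i,t}|\le\eta^t.$$
The run is *exact* if all $e_{i,t}$ are $0$. The *input* of neuron $i$ at time $t$ is $\beta_{i,a_{t+1}}(\mathbf x_t)$.

The errors are multiplicative, so a neuron stays exactly $0$ until it receives a non-zero input.

Let $\bar\alpha(z)=(\alpha(p+z)-\alpha(p))/\alpha'(p)$. There is an integer $C\ge1$ such that
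$$\bar\alpha(z)=(1\pm C|z|)\,z\qquad\text{for }|z|\le1/C.\tag{1}$$
If $\alpha$ is affine near $p$, we take $C$ so large that $\bar\alpha(z)=z$ in this range.

Write the state of an $\alpha$-neuron as $\alpha(p)+\alpha'(p)\xi$. With recurrent weight $\mu/\alpha'(p)$ and input $p-\mu\alpha(p)/\alpha'(p)+v$, the neuron performs the update
$$\xi\ \mapsto\ \bar\alpha(\mu\xi+v).\tag{2}$$

### 5.2 Simulation at a shrinking scale

**Proposition 3.** *Consider a linear cascade and a ReLU network $q$ on its states.*

1. *There is an $\alpha$-cascade whose output on every input sequence is $s_t\,q(\mathbf x_t)$, where $s_t>0$ and $(\mathbf x_t)$ is a run on that sequence. The run is exact if $\alpha$ is affine near $p$.*
2. *Suppose that $\alpha$ is monotone, and that on every run $q$ takes values in $\{0,1\}$ and is $1$ at most once. Then there is a Boolean $\alpha$-cascade whose output becomes $1$ iff $q$ takes the value $1$ on the run of part 1.*

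*The construction introduces only rational constants, and the cascades are positive if $\alpha'(p)>0$.*

*Proof.* Choose an integer $M\ge2$ such that, for all $i$, $a$ and $\mathbf x$,
$$|\mu_ix_i|+|\beta_{i,a}(\mathbf x)|\le\tfrac M2\max(1,\|\mathbf x\|_\infty).$$
Let $\lambda=\eta/(2M)$ and $\varepsilon=1/(100C)$. Using (2), take neurons with $s_0=\varepsilon$, $\boldsymbol\xi_0=\mathbf 0$ and
$$s_t=\bar\alpha(\lambda s_{t-1}),\qquad \xi_{i,t}=\bar\alpha\big(\lambda\mu_i\xi_{i,t-1}+\lambda s_{t-1}\beta_{i,a_t}(\boldsymbol\xi_{t-1}/s_{t-1})\big).$$
Put $\mathbf x_t=\boldsymbol\xi_t/s_t$. We show by induction that $(\mathbf x_t)$ is a run, that $\|\mathbf x_t\|_\infty\le M^t$, and that $0<s_t\le\varepsilon(2\lambda)^t$.

Let $y=\mu_ix_{i,t-1}+\beta_{i,a_t}(\mathbf x_{t-1})$, so that $|y|\le M^t/2$. Then
$$x_{i,t}=\bar\alpha(\lambda s_{t-1}y)\,/\,\bar\alpha(\lambda s_{t-1}).$$
Both arguments have absolute value at most $\lambda s_{t-1}M^t\le\varepsilon\eta^t/2$. By (1), both applications of $\bar\alpha$ have relative error at most $\eta^t/200$. Thus $x_{i,t}=(1\pm\eta^t)y$, and the induction goes through. Multiplying the errors also gives $s_t=(1\pm0.01)\,\varepsilon\lambda^t$.

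We must check that the input functions are ReLU networks. For $s>0$, the function $v_a=\lambda s\,\beta_{i,a}(\boldsymbol\xi/s)$ is computed by multiplying every bias of $\beta_{i,a}$ by $s$ and the output by $\lambda$. By the bound above, its values lie in $[-1,1]$. So the one-hot input $u$ selects the required value through $\sum_a\max(-u_a,\min(u_a,v_a))$. We omit the selection when $\beta_{i,a}$ does not depend on $a$. The output $s\,q(\boldsymbol\xi/s)$ is likewise a ReLU network. This proves part 1.

For part 2, add a neuron with $\zeta_0=0$ and
$$\zeta_t=\bar\alpha\big(\zeta_{t-1}/\lambda+s_{t-1}q(\mathbf x_{t-1})\big).$$
It stays $0$ unless $q(\mathbf x_\tau)=1$ for some $\tau$. In that case, induction on $j$ gives
$$\zeta_{\tau+1+j}=(1\pm0.1)\,\varepsilon\lambda^{\tau-j}\qquad(0\le j\le\tau),$$
because the relative errors from (1) sum to at most $1.1\,C\varepsilon/(1-\lambda)<0.02$. So $\zeta$ stays below $\varepsilon/4$ up to time $2\tau$, and it exceeds $\varepsilon/2$ at time $2\tau+1$. It then remains at least $\varepsilon/2$, since $\bar\alpha$ is non-decreasing and $\bar\alpha(\varepsilon)\ge\varepsilon/2$. Take $\min(1,\max(0,4\zeta/\varepsilon-1))$ as the output. ∎

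### 5.3 Flags and counters

A *flag* is a ReLU network on the states whose value at each time is $0$ or $1$, and is the same in all runs on the same input. Flags are closed under Boolean operations, using $\min$, $\max$ and $1-x$. We write $\wedge$ for $\min$.

A *counter* is a neuron of weight $1$ whose input is a flag or the indicator of a letter. Its exact value at time $t$ is an integer between $0$ and $t$. Let $\delta_\tau=2\eta^{\tau+1}$.

**Proposition 4.** *The following hold in every run.*

1. *Consider a list of neurons that are $0$ up to time $\tau$. Suppose that, at each time from $\tau$ on, the input of each is a non-negative combination of the constant $1$ and earlier neurons of the list. Then each is within a factor $1\pm\delta_\tau$ of the value it would have with the same coefficients and no errors.*
2. *Every counter is within $1/100$ of its exact value.*

*Proof.* In part 1 there is no cancellation. By induction on time, the factor at time $t$ lies between $\prod_{\tau<j\le t}(1-\eta^j)$ and $\prod_{\tau<j\le t}(1+\eta^j)$.

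In part 2, the quantity multiplied by $1+e_{i,t}$ is at most $2t$, by part 1 with $\tau=0$. So the total error is at most $\sum_t2t\eta^t<1/100$. ∎

It follows that comparisons between the exact values of up to three counters are flags. For example, $[T<A+B]=\theta(A+B-T-\frac12)$.

**Definition 4.** A linear cascade *holds* a list of natural numbers, which may depend on the input, if it has a counter for each of them and a flag $g$ with the following property. There is a time $\tau$ such that $g_t=[t\ge\tau]$, and from time $\tau$ on the exact values of the counters are the listed numbers.

Every number held is at most $\tau$. This is what keeps errors under control: a computation on large numbers starts late, when $\delta_\tau$ is already very small.

Each extension below begins by adding a *clock* $T$, which is a counter with input $g$. Its exact value is $t\ominus\tau$. The flag $\mathit{start}=g\wedge[T=0]$ is $1$ only at time $\tau$. Each extension ends with a new flag $g'$ and a time $\tau'\ge\tau$, which replace $g$ and $\tau$. Earlier neurons are unaffected, so the numbers already held are still held.

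### 5.4 Arithmetic

The next proposition converts a real value into an integer held by a counter.

**Proposition 5.** *Suppose a linear cascade holds $n$ in a counter $A$ from time $\tau$. Let $N\le2^\tau$ be a natural number determined by the input. Let $J$ be a ReLU network that, in every run, is $0$ except at time $\tau$, when its value $j\ge0$ satisfies $|2^nj-N|\le1/12$.*

*Then the cascade can be extended to hold $N$ from some time $\tau'$. Moreover, there is a ReLU network $W$ that, in every run, is $0$ before time $\tau'$ and at least $2^N$ from time $\tau'$ on.*

*Proof.* Add three neurons $D,E,R$ of weight $2$. Their inputs are $J$, $\;g\wedge[T=A]$, and $2E$, respectively. Let $\tau_1=\tau+n+1$ and $\delta=\delta_\tau$.

Before time $\tau_1$ we have $D\ge0$ and $E=R=0$. At time $\tau_1+k$, Proposition 4 gives
$$D=(1\pm\delta)\,j2^{n+k},\qquad E=(1\pm\delta)\,2^k,\qquad R=(1\pm\delta)\,k2^k.$$
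Let $Z=D-R-E/2$ and $d=N-k-\frac12$. We have $|d|\ge\frac12$ and $k+\frac12\le N+|d|$. Therefore
$$|2^{-k}Z-d|\ \le\ \tfrac1{12}+\delta\big(2N+\tfrac1{12}+|d|\big)\ \le\ |d|\big(\tfrac16+\delta(4N+2)\big)\ \le\ |d|/2,$$
where the last step uses $N\le2^\tau$. So $Z\ge2^k/4$ for $k<N$, and $Z\le-2^k/4$ for $k\ge N$.

The flag $[T>A]$ is $1$ exactly from time $\tau_1$ on. Hence $[T>A]\wedge\theta(Z)$ is a flag that is $1$ exactly $N$ times. Feed it to a new counter, and set
$$g'=[T>A]\wedge(1-\theta(Z)),\qquad \tau'=\tau_1+N,\qquad W=\max(0,-4Z).\qquad∎$$

**Proposition 6.** *A linear cascade holding $a$ and $b$ can be extended to hold any of $1$, $\;a+b$, $\;a\ominus b$, $\;2^a$, and $\lfloor a/\max(b,1)\rfloor$.*

*Proof.* Let $A$ and $B$ be the counters for $a$ and $b$.

*Sums and differences.* Add a counter with input $g\wedge[T<A\pm B]$, and set $g'=g\wedge[T\ge A\pm B]$. The same construction produces the constant $1$, or a copy of a number already held.

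*Powers.* Apply Proposition 5 with $n=a$, $J=\mathit{start}$ and $N=2^a\le2^\tau$.

*Division.* Replacing $b$ by $b+(1\ominus b)$, we may assume $b\ge1$. Let $\tau_0$ be the time from which $a$ and $b$ are held.

Copy $b$ into a new counter $B'$, which is $0$ up to time $\tau_0$. Then compute $2^b$, and let $g$, $\tau$ and $W$ be the resulting flag, time and network. We have $W=0$ before time $\tau$, and $W\ge2^{2^b}\ge B'$ from time $\tau$ on. So $\min(B',W)$ is $0$ before time $\tau$ and equals $B'$ from then on. Add a neuron $Q$ with weight $1$ and this input.

Apply Proposition 4 to the list $B',Q$, with $\delta=\delta_{\tau_0}$. At time $\tau+k$ it gives
$$Q+B'=(1\pm\delta)(k+1)b.$$
Let $Z=A+\frac12-Q-B'$ and $d=a+\frac12-(k+1)b$. Since $|d|\ge\frac12$ and $a\le\tau_0$,
$$|Z-d|\ \le\ \tfrac1{100}+\delta\big(a+\tfrac12+|d|\big)\ \le\ |d|/2.$$
Thus $g\wedge\theta(Z)$ is a flag, and it is $1$ exactly for those $k\ge0$ with $(k+1)b\le a$. There are $\lfloor a/b\rfloor$ of them. Feed this flag to a new counter, and set $g'=g\wedge(1-\theta(Z))$. ∎

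**Proposition 7.** *There is a linear cascade that holds $\langle\sigma\rangle$ on every input sequence beginning with $\sigma\square$, where $\sigma\in\Sigma^*$.*

*Proof.* Count the blanks, and let $g$ be the flag saying that the count is positive. Then $\tau=|\sigma|+1$. A counter with input $1-g$ holds $n=\tau$.

Add a neuron $I$ with weight $\frac12$ and input $\min(a/2,\,1-g)$, where $a$ is the letter being read and a blank counts as $0$. In the exact run, $I\le2$ and $2^\tau I_\tau=\langle\sigma\rangle\le2^\tau$. In any run, $0\le I\le3$, and the error in $2^\tau I_\tau$ is at most $\sum_{t\ge1}3\cdot2^t\eta^t<1/12$.

Apply Proposition 5 with $J=\min(I,3\cdot\mathit{start})$ and $N=\langle\sigma\rangle$. ∎

### 5.5 Construction of the cascade

For part 1 of Lemma 2, start from Proposition 7. Apply Proposition 6 once for each subterm of $F$, until a counter $A$ holds $F(\langle\sigma\rangle)$. Add a clock and let
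$$q=\mathit{start}\wedge[A>0].$$
This flag is $1$ exactly once if $F(\langle\sigma\rangle)>0$, and never otherwise. It is $0$ until the first blank, and it does not depend on the letters after that blank. So Proposition 3 applies and gives the required $\alpha$-cascade. Every step of the construction takes elementary time.

For part 2, let
$$\omega=\sum_{\sigma\in L}16^{-\langle\sigma\rangle-1}.$$
On input $\sigma$, compute $n=4(\langle\sigma\rangle+1)$. The integer $N=\lfloor2^n\omega\rfloor$ satisfies $|2^n\omega-N|\le1/15$ and $N\le2^n\le2^\tau$. It is odd iff $\sigma\in L$. Obtain $N$ by Proposition 5 with $J=\omega\cdot\mathit{start}$, compute $N\ominus2\lfloor N/2\rfloor$, and finish as in part 1. Only the weight carrying $\omega$ can be irrational. This proves Lemma 2. ∎

## 6 Proof of Lemma 3

We generate a walk that visits every point of $\mathbb N^m$, and we evaluate a polynomial along it. The main task is to generate the walk from rational data.

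### 6.1 Context

Since $\alpha$ is not monotone, it has an increasing piece and a decreasing piece with at most a constant stretch between them. The ranges of these two pieces share an interval. So there are rational points $p_0,p_1$ interior to the pieces with
$$\alpha(p_0)=\alpha(p_1),\qquad \alpha'(p_0)>0>\alpha'(p_1).$$
Let $\Delta=p_1-p_0$. Choose $0<\rho\le\frac14$ such that $\alpha$ is affine within distance $\rho|\Delta|$ of each of the two points. We use Section 5 with $p=p_0$.

Let $r\ge3$ be odd. For $k\ge1$, let $\operatorname{last}(k)$ be the least significant non-zero digit of $k$ in base $r$.

### 6.2 Digit sequences

**Proposition 8.** *Let $D\subseteq\{1,\dots,r-1\}$ and $b_k=[\operatorname{last}(k)\in D]$. There is a positive rational $\alpha$-cascade with two neurons that ignores its input and, from time $0$, outputs*
$$b_1,\ 1-b_1,\ b_2,\ 1-b_2,\ \dots$$

*Proof.* Call this sequence $c_0,c_1,\dots$. For a large integer $w$, put
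$$a_c=w\,\alpha'(p_c),\qquad \kappa=a_0a_1,\qquad \gamma=1-\frac1{a_0},\qquad \gamma'=\frac1{a_1}-\frac1{a_0}\ne0,$$
and
$$\nu_t=\frac{\gamma}{\gamma'}\,|\kappa|^{-(r-1)(t+1)/2}.$$
This is a rational geometric sequence with positive ratio, and $|\nu_t|=O(1/w)$ uniformly in $t$. For large $w$, the first neuron generates it exactly by (2).

The second neuron has state $x_t$, recurrent weight $w$, and input $p_0-w\alpha(p_0)+\Delta\nu_t$. Let
$$z_t=w\,(x_t-\alpha(p_0))/\Delta+\nu_t,$$
so that $x_{t+1}=\alpha(p_0+\Delta z_t)$. For $c\in\{0,1\}$ we obtain
$$|z_t-c|\le\rho\quad\Longrightarrow\quad z_{t+1}=a_c(z_t-c)+\nu_{t+1}.\tag{3}$$
Define
$$z_t^*=c_t+\sum_{j>t}\frac{c_j-\nu_j}{a_{c_t}\cdots a_{c_{j-1}}}.$$
For large $w$ we have $|z_t^*-c_t|\le2/(\min_c|a_c|-1)\le\rho$. Also $z^*_{t+1}=a_{c_t}(z_t^*-c_t)+\nu_{t+1}$. Choose $x_0$ so that $z_0=z_0^*$. Then (3) gives $z_t=z_t^*$ for all $t$, and the output $\theta(z_t-\frac12)$ equals $c_t$.

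It remains to show that $z_0^*$, and hence $x_0$, is rational. Each pair $b_k,1-b_k$ contributes the same factor $\kappa$ to the later denominators. Hence
$$z_0^*=\sum_{k\ge1}\kappa^{1-k}\Big(b_k+\frac{1-b_k-\nu_{2k-1}}{a_{b_k}}-\frac{\nu_{2k}}{\kappa}\Big)
=Z+\sum_{k\ge1}b_k\,\kappa^{1-k}\,(\gamma-\gamma'\nu_{2k-1}),$$
where
$$Z=\sum_{k\ge1}\kappa^{1-k}\Big(\frac{1-\nu_{2k-1}}{a_0}-\frac{\nu_{2k}}\kappa\Big)$$
is a sum of rational geometric series.

Since $r-1$ is even, $\gamma'\nu_{2k-1}=\gamma\kappa^{-(r-1)k}$. Since $b_{rk}=b_k$, the terms indexed by multiples of $r$ cancel:
$$z_0^*-Z=\gamma\kappa\sum_{k\ge1}b_k\big(\kappa^{-k}-\kappa^{-rk}\big)
=\gamma\kappa\sum_{r\nmid k}b_k\kappa^{-k}
=\gamma\kappa\,\frac{\sum_{i\in D}\kappa^{-i}}{1-\kappa^{-r}}.$$
This is rational. ∎

### 6.3 Construction of the cascade

Let $L$ be recursively enumerable, and let $P(y_1,\dots,y_m)$ be given by Fact 2 for the codes of its strings. Take an odd $r\ge m+2$.

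**The walk.** For $1\le i\le m$, let $Y_i(k)$ be the number of base-$r$ digits of $k$ that equal $i$. The vector $\mathbf Y(k)$ takes every value in $\mathbb N^m$ infinitely often: write a leading digit $r-1$, then the required digits, then any number of zeros.

Passing from $k-1$ to $k$ turns the trailing digits $r-1$ into zeros and raises the next digit by one. Since $1\le i\le r-2$, this gives
$$Y_i(k)-Y_i(k-1)=[\operatorname{last}(k)=i]-[\operatorname{last}(k)=i+1].$$

Take the cascades of Proposition 8 for $D=\{1\},\dots,\{m+1\}$. Take also the one for $D=\{1,\dots,r-1\}$, which outputs $[t\text{ is even}]$. Let $\mathbf y_t=\mathbf Y(\lceil t/2\rceil)$. The step
$$\mathbf d_t=\mathbf y_{t+1}-\mathbf y_t\in\{-1,0,1\}^m$$
is determined by the outputs of these cascades at time $t$. So a ReLU network computes the one-hot encoding of the pair $(a_{t+1},\mathbf d_t)$, where $a_{t+1}$ is the letter being read.

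**The test.** We build a linear cascade over these pairs, and we consider its exact run. By Proposition 7, it holds $\langle\sigma\rangle$ in a counter $A$, with flag $g$.

For each monomial $\mathfrak m$ of degree between $1$ and $\max(1,\deg P)$, add a neuron of weight $1$, in order of increasing degree. For a fixed step $\mathbf d$, the difference $\mathfrak m(\mathbf y+\mathbf d)-\mathfrak m(\mathbf y)$ is an integer combination of $1$ and monomials of lower degree. Use that combination as the input. The neuron then has value $\mathfrak m(\mathbf y_t)$ at time $t$.

Consequently
$$q=\min\big(g,\ 1-|A-y_1|-|P(\mathbf y)|\big)$$
is a ReLU network on the states. It is positive exactly when $g=1$, $y_1=\langle\sigma\rangle$ and $P(\mathbf y)=0$. The walk visits every point infinitely often, so this happens at some time iff $\sigma\in L$.

Finally, $\alpha$ is affine near $p_0$ with positive slope. By Proposition 3, a positive rational $\alpha$-cascade simulates the exact run. Placing its neurons after those that generate the walk proves Lemma 3. ∎

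## 7 Related Work

Limits of cascades under a repeated input were first shown by Giles et al. (1995) and Kremer (1996). Knorozova and Ronca (2024a,b) developed them into characterisations of the online model. For diagonal state space models, Sarrof, Veitsman and Hahn (2024) obtain star-free bounds at finite precision, and Alsmann, Noori and Lange (2026) show how counters recognise non-regular languages. Merrill et al. (2026) compare linear and nonlinear recurrences through circuit complexity. All of these results allow one step per input letter. Alsmann and Lange (2025) prove it undecidable whether a state space model accepts some input. That question quantifies over input strings, whereas Theorem 4 concerns a single run.

Offline universality with feedback is due to Siegelmann and Sontag (1995) and, for sigmoids, to Kilian and Siegelmann (1996). It holds for piecewise-affine maps of the plane (Koiran, Cosnard and Garzon 1994) and for iterated ReLU networks of width four (Bournez, Cohen and Wurm 2026).

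The closest results below Turing completeness that we know of are two. Campagnolo, Moore and Costa (2002) relate the elementary functions to an algebra of real functions closed under linear integration. Bournez (2026) characterises the primitive recursive functions by bounded iteration of ReLU networks. Our setting has one fixed network and no time bound, and only the connections and the activation are restricted.

Several of our techniques have precedents. Proposition 1 is a discrete counterpart of the Rolle-type induction for Pfaffian chains (Khovanskii 1991). Non-oscillation for difference equations is studied by Boshernitzan (1984). Proposition 2 is the dominant-term argument used for triangular loops (Frohn and Giesl 2019). Storing a language in a real weight goes back to Siegelmann and Sontag (1994). The cancellation in Proposition 8 is a Mahler-type functional equation for an automatic sequence (see Allouche and Shallit 2003).

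## 8 Conclusions and Future Work

For rational piecewise-linear activations, the offline power of cascades depends only on monotonicity. Monotone cascades capture elementary time, and all other non-constant activations give Turing completeness. The convergence that confines RNC₊ to star-free languages in the presence of an identity element does not prevent them from accepting every elementary language.

Three questions remain open. The first is whether rational tanh cascades accept only elementary languages. By Theorem 5, a proof must use the arithmetic nature of the weights, and we have no substitute for the height argument of Section 4.3. The second is whether rational GeLU cascades are Turing complete, since Proposition 8 relies on exactly affine pieces. The third is to characterise the languages accepted with polynomially many blanks, since our constructions work in unary and are slow.

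## References

Allouche, J.-P., and Shallit, J. 2003. *Automatic Sequences*. Cambridge University Press.

Alsmann, E., and Lange, M. 2025. The computational complexity of satisfiability in state space models. Preprint.

Alsmann, E.; Noori, L.; and Lange, M. 2026. On the expressiveness of state space models via temporal logics. arXiv:2601.19467.

Boshernitzan, M. 1984. Discrete "orders of infinity". *Amer. J. Math.* 106.

Bournez, O. 2026. Primitive recursion without composition: Dynamical characterizations, from neural networks to polynomial ODEs. arXiv:2604.24356.

Bournez, O.; Cohen, J.; and Wurm, A. 2026. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.

Campagnolo, M. L.; Moore, C.; and Costa, J. F. 2002. An analog characterization of the Grzegorczyk hierarchy. *J. Complexity* 18.

Fahlman, S. E. 1990. The recurrent cascade-correlation architecture. In *NIPS*.

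Frohn, F., and Giesl, J. 2019. Termination of triangular integer loops is decidable. In *CAV*.

Giles, C. L., et al. 1995. Constructive learning of recurrent neural networks: Limitations of recurrent cascade correlation and a simple solution. *IEEE Trans. Neural Networks* 6.

Khovanskii, A. G. 1991. *Fewnomials*. American Mathematical Society.

Kilian, J., and Siegelmann, H. T. 1996. The dynamic universality of sigmoidal neural networks. *Inf. Comput.* 128.

Knorozova, N. A., and Ronca, A. 2024a. On the expressivity of recurrent neural cascades. In *AAAI*.

Knorozova, N. A., and Ronca, A. 2024b. On the expressivity of recurrent neural cascades with identity. In *KR*.

Koiran, P.; Cosnard, M.; and Garzon, M. 1994. Computability with low-dimensional dynamical systems. *Theor. Comput. Sci.* 132.

Kremer, S. C. 1996. Comments on "Constructive learning of recurrent neural networks". *IEEE Trans. Neural Networks* 7.

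Marchenkov, S. S. 2007. Superpositions of elementary arithmetic functions. *J. Appl. Ind. Math.* 1.

Matiyasevich, Y. 1993. *Hilbert's Tenth Problem*. MIT Press.

Mazzanti, S. 2002. Plain bases for classes of primitive recursive functions. *Math. Log. Q.* 48.

Merrill, W.; Jiang, H.; Li, Y.; Lin, A.; and Sabharwal, A. 2026. Why are linear RNNs more parallelizable? arXiv:2603.03612.

Ritchie, R. W. 1963. Classes of predictably computable functions. *Trans. Amer. Math. Soc.* 106.

Sarrof, Y.; Veitsman, Y.; and Hahn, M. 2024. The expressive capacity of state space models: A formal language perspective. In *NeurIPS*.

Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8.

Siegelmann, H. T., and Sontag, E. D. 1994. Analog computation via neural networks. *Theor. Comput. Sci.* 131.

Siegelmann, H. T., and Sontag, E. D. 1995. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50.

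Stockmeyer, L. J. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT.
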